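\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{\mathsf{vol}}
\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\DeclareMathOperator{\maxvol}{\mathsf{MAXVOL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Composable Coresets for Determinant Maximization:\\
A Tight Lower Bound for Deterministic Priority Algorithms}
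\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Determinant maximization} asks for $k$ input vectors that span the largest volume. We determine how good a \emph{composable coreset} for this problem can be if it is built by a deterministic \emph{priority algorithm}, the standard formal model of a greedy algorithm. Such an algorithm ranks vectors by an arbitrary rule that depends on the vectors it has already examined, and it accepts or rejects each one irrevocably. For large $k$ and every $0\le s\le k$, the best approximation factor of such an algorithm that keeps $k+s$ vectors is
\[
\exp\Big(\Theta\Big(\frac{k^2\log(s+2)}{s+1}\Big)\Big).
\]
In particular, the $O(k)^{3k}$ guarantee stated for Greedy by Gollapudi, Mahabadi and Sivashankar fails for every algorithm in this class, even with $(1+\epsilon_0)k$ vectors for a small constant $\epsilon_0>0$. It does hold for a natural continuation of Greedy to $3k/2$ vectors. We also show that no algorithm in the class that selects a basis is better than $2^{k-1}$-locally optimal, and that Greedy has exactly the best offline approximation factor in the class whenever a Hadamard matrix of order $k$ exists.
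\end{abstract}

\section{Introduction}
Let $P\subseteq\RR^d$ be finite and let $k\le d$. For $S\subseteq P$, write $\vol(S)$ for the volume of the parallelepiped spanned by $S$. The \emph{determinant maximization} problem is to maximize the Gram determinant $\vol(S)^2$ over subsets of size $k$. We denote the optimum by $\maxdet_k(P)=\maxvol_k(P)^2$. An optimal set is a most likely sample of a fixed-size determinantal point process, which makes it a common choice of diverse summary.

The problem has an $e^k$-approximation \cite{nikolov}, and an exponential loss is unavoidable unless P${}={}$NP \cite{cm13}. In practice one usually runs Greedy, which repeatedly adds the vector farthest from the span of its earlier choices. \c{C}ivril and Magdon-Ismail \cite{cm09} proved that Greedy loses at most a factor $k!$ in volume, and gave an example where it loses about $2^{k-1}$.

When the data is split across machines or arrives in blocks, each part has to be summarized on its own. A map $c$ with $c(P)\subseteq P$ is an \emph{$\alpha$-composable coreset} \cite{immm} if all finite sets $P_1,\ldots,P_m\subseteq\RR^d$ satisfy
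\begin{equation}
\maxdet_k\left(\cup_{i=1}^m P_i\right)\le\alpha\cdot\maxdet_k\left(\cup_{i=1}^m c(P_i)\right).
\end{equation}
Its \emph{size} is the maximum of $|c(P)|$. Indyk, Mahabadi, Oveis Gharan and Rezaei obtained $\alpha=\tilde O(k)^k$ with size $\tilde O(k)$, and showed that this is nearly optimal for polynomial size \cite{imor}. With size $k$, they obtained $O(k)^{2k}$ for local search and $C^{k^2}$ for Greedy \cite{mior}.

Gollapudi, Mahabadi and Sivashankar \cite{gms} stated that one swap increases the volume of the Greedy solution by a factor of at most $1+\sqrt k$. They deduced $\alpha=O(k)^{3k}$ for Greedy and asked whether the constant $3$ is optimal. However, the swap bound is false. For $k=3$ and the vectors
\[
(8,8,8),\quad(8,7,7),\quad(7,8,7),\quad(7,7,8),
\]
Greedy takes the first vector and two others. The last three sum to $11/4$ times the first, so one swap gains $11/4>1+\sqrt3$. The argument in \cite{gms} uses the largest eigenvalue of the inverse of a triangular matrix where its operator norm is needed. Indeed, Greedy is column-pivoted QR, whose exponentially bad behavior on Kahan's matrices is classical \cite{kahan,ge,dgty}.

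These examples target one selection rule. They leave open whether the guarantee can be recovered by a better rule, such as one that penalizes large interpolation coefficients, or by keeping a few more vectors.

\paragraph{Our contribution.}
We settle both possibilities for deterministic priority algorithms. For large $k$ and $0\le s\le k$, every such algorithm of size $k+s$ has $\alpha\ge(s+2)^{\Omega(k^2/(s+1))}$ (Theorem~\ref{thm:lower}). Continuing Greedy for $s$ more steps matches this up to the constant in the exponent (Theorem~\ref{thm:upper}). A factor $k^{O(k)}$ is therefore attainable in this class exactly when $s=\Omega(k)$, whereas local search attains it with $s=0$. The best earlier lower bound that we know for the whole class is the general bound $k^{k-o(k)}$ of \cite{imor}.

The same method applies to a single data set (Theorem~\ref{thm:offline}). For every deterministic priority algorithm that selects a basis of $\RR^k$, one swap can gain a factor arbitrarily close to $2^{k-1}$. Its worst-case loss in volume is at least the largest determinant of a $k\times k$ sign matrix. This is $k^{k/2}$ when a Hadamard matrix of order $k$ exists, and Greedy never loses more.

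\subsection{Preliminaries}
\subsubsection{Priority Algorithms}
We use the adaptive model of Borodin, Nielsen and Rackoff \cite{bnr}.

\begin{definition}[Priority Algorithm]\label{def:priority}
In each step, a priority algorithm chooses a total order on $\RR^d$ as a deterministic function of the vectors examined so far. It receives the first unexamined vector of $P$ in that order, and irrevocably accepts or rejects it. When $P$ is exhausted, it outputs the accepted vectors.
\end{definition}

The algorithm knows $k$, $d$ and its size budget, but not $|P|$. Its orders need not be computable, continuous or invariant under rotations. The model does not cover randomization, swaps, or scores computed from the whole data set.

\subsubsection{Known Bounds for Composable Coresets}
We use two published results.

\begin{lemma}[{\cite[Lemma 3.3]{mior}}]\label{lem:height}
Suppose that $\max_{x\in P}\dist(x,\Hc)\le h\max_{v\in c(P)}\dist(v,\Hc)$ for every $P$ and every $(k-1)$-dimensional subspace $\Hc$. Then $c$ is an $h^{2k}$-composable coreset.
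\end{lemma}

\begin{theorem}[{\cite[Theorem 1.4]{imor}}]\label{thm:imor}
Every $\alpha$-composable coreset of size at most $k^2$ has $\alpha\ge(k/2)^{k(1-o(1))}$, already for $d=k$.
\end{theorem}

Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, $\ee_1,\ee_2,\ldots$ are the standard basis vectors, and $\Delta_k$ is the largest determinant of a $k\times k$ matrix with entries $\pm1$.

\subsection{Outline of our approach}
The question we study is the following:
\[
\textit{How many vectors must a greedy rule keep to be a good coreset?}
\]
The next two theorems answer it for the model of Definition~\ref{def:priority}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c_0>0$ and $k_0$ with the following property. Let $d\ge k\ge k_0$ and $0\le s\le k$. If a deterministic priority algorithm of size at most $k+s$ is an $\alpha$-composable coreset, then
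\begin{equation}
\alpha\ge(s+2)^{c_0k^2/(s+1)}.
\end{equation}
For $s=0$ and all $d\ge k\ge1$, we have $\alpha\ge2^{k(k-1)}k^{-2k}$.
\end{theorem}

For the upper bound, let $\Phi_r(S)=\sum_{T\subseteq S,\,|T|=r}\vol(T)^2$. This is a coefficient of the characteristic polynomial of $\sum_{v\in S}vv^T$, up to sign, so it can be computed in polynomial time. When $r=d$, the second loop of Algorithm~\ref{alg:greedy} is the usual greedy step for D-optimal design and rectangular maximum volume \cite{wynn,mo}.

\begin{algorithm}[H]
\caption{Greedy with $s$ extra steps}\label{alg:greedy}
\begin{algorithmic}
\STATE Set $S=\emptyset$.
\WHILE{$|S|<k$ and $P\not\subseteq\Span(S)$}
\STATE Add to $S$ a vector $x\in P$ maximizing $\dist(x,\Span(S))$.
\ENDWHILE
\STATE Set $r=|S|$.
\WHILE{$|S|<r+s$ and $S\ne P$}
\STATE Add to $S$ a vector $x\in P\setminus S$ maximizing $\Phi_r(S+x)$.
\ENDWHILE
\STATE {\bfseries Return} $S$.
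\end{algorithmic}
\end{algorithm}

To run this as a priority algorithm, break ties in the first loop by $\Phi_{|S|}(S+x)$, and all remaining ties by a fixed order. If the vector received has distance zero, then the first loop is over and that vector is the first choice of the second loop.

\begin{theorem}[Tightness]\label{thm:upper}
For $d\ge k$ and $0\le s\le k$, Algorithm~\ref{alg:greedy} is an $\alpha$-composable coreset of size at most $k+s$ with
\begin{equation}
\alpha=\Big(\frac{33k^2}{s+1}\Big)^{k}\big(e(s+2)\big)^{k^2/(s+1)}=(s+2)^{O(k^2/(s+1))}.
\end{equation}
For $s=\lfloor k/2\rfloor$, this is $O(k)^{3k}$.
\end{theorem}

The lower bound has three steps. We first reduce an arbitrary priority algorithm to a player in a finite game about coefficient vectors. As usual for this model \cite{bnr,di}, an adversary keeps a pool of possible inputs and deletes from it. The difficulty is that the algorithm may select a vector on the boundary of the pool, around which the construction cannot continue. We arrange that all such vectors are so close to the current span that selecting one wastes a slot.

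Next, we play the game so that the coefficient matrix has $s+1$ large singular values. Then $s$ additional vectors cannot repair the selection. Finally, we place $k$ hard instances in nested subspaces so that their losses multiply. The use of very long vectors to fix a subspace comes from \cite{imor}.

Section~\ref{sec:main} proves Theorems~\ref{thm:lower} and~\ref{thm:upper}. Section~\ref{sec:offline} treats a single data set.

\section{Priority Algorithms Need Extra Vectors}\label{sec:main}

In the following game, a vector $z$ stands for the coefficients of a point with respect to the vectors selected so far.

\begin{definition}[Pivot Game]
Builder and Chooser play for $j$ rounds. There is a list of \emph{live} vectors $z_1,z_2,\ldots\in\RR^j$, initially just the zero vector, and a list of \emph{banked} vectors, initially empty. Round $l$ has three moves.
\begin{enumerate}
\item Builder gives each live vector $z_i$ a price $w_i>0$.
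\item Chooser picks a live vector $z_p$.
\item Builder forms finitely many vectors of the form
\begin{equation}\label{eq:move}
z_i+t(\ee_l-z_p),\qquad |t|<w_p/w_i.
\end{equation}
Some are added to the bank. The others, at least one, form the new live list.
\end{enumerate}
\end{definition}

With $t=0$, Builder can keep, copy or bank a vector unchanged. After round $l$, all vectors are supported on the first $l$ coordinates. Strategies are deterministic, so a strategy for Builder has finitely many plays.

\begin{lemma}[Simulation]\label{lem:sim}
Fix a strategy for Builder, a $j$-dimensional subspace $\Fc\subseteq\RR^d$, an integer $q\ge0$ and a number $\Lambda>1$. There is a finite set $U\subseteq\Fc$ with the following property. Let $c$ be a priority algorithm of size at most $q$, let $D\subseteq\RR^d\setminus\Fc$ be finite, and let $M>0$. Then there is a set $X\subseteq MU$ spanning $\Fc$ such that $S=c(X\cup D)\cap X$ satisfies one of the following.
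\begin{enumerate}
\item[(i)] There are a hyperplane $\Hc$ of $\Fc$ and a vector $x\in X\setminus\Hc$ such that $\dist(x,\Hc)\ge\Lambda\dist(v,\Hc)$ for all $v\in S$.
\item[(ii)] $S$ contains a basis $v_1,\ldots,v_j$ of $\Fc$, and there is a play of the strategy such that $\sum_l b(l)v_l\in X$ for every banked vector $b$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Strategies]\label{lem:strat}
Let $0<t<1$. Builder has a strategy for each of the following goals.
\begin{enumerate}
\item[(a)] Bank a single vector $b$ with $|b(1)|=t(1+t)^{j-1}$.
\item[(b)] Bank $j$ vectors with determinant $t^j\Delta_j$.
\item[(c)] Bank at most $j$ vectors whose matrix has $\sigma_{s+1}\ge N^{j/(256N)}$, provided that $N$ is a power of two, $N\ge\max(2^{16},128s)$ and $j\ge20N$.
\end{enumerate}
\end{lemma}

We first deduce the lower bound, and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
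Let $c$ be the algorithm. We work inside a fixed copy of $\RR^k$. Suppose that for each $j$ in some set $J\subseteq\{1,\ldots,k\}$, Builder can bank at most $k$ vectors in $j$ rounds so that $\sigma_{s+1}\ge\lambda_j>0$. We show that
\begin{equation}\label{eq:compose}
\alpha\ge k^{-2k}\prod_{j\in J}\lambda_j^2.
\end{equation}

Put $h_j=\lambda_j/\sqrt k$ for $j\in J$, and $h_j=1$ otherwise. For $j=k,k-1,\ldots,1$, we construct a point set $P_j$, a number $\mu_j>0$, and a unit vector $f_j$ orthogonal to $f_{j+1},\ldots,f_k$. Let
\[
\Fc_j=\{f_{j+1},\ldots,f_k\}^\perp,\qquad D_j=\{(\mu_i/h_i)f_i:i>j\}.
\]
Apply Lemma~\ref{lem:sim} to $\Fc_j$ with $q=k+s$ and $\Lambda>\max(1,h_j)$, using any strategy if $j\notin J$. Since $U$ is finite, there is $\beta>0$ such that $\max_{x\in X}|\langle f,x\rangle|\ge\beta$ for every $X\subseteq U$ spanning $\Fc_j$ and every unit vector $f\in\Fc_j$. Choose $M$ so that $M\beta/h_j$ exceeds the norm of every vector in $P_{j+1},\ldots,P_k$. Let $X_j$ and $S_j$ be the sets that the lemma gives for $D_j$ and $M$, and put $P_j=X_j\cup D_j$.

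The set $P_j$ spans $\RR^k$, and each vector of $D_j$ is needed for this. As $\alpha$ is finite, $c(P_j)$ contains $D_j$. Hence $|S_j|\le j+s$. We claim that some unit vector $f_j\in\Fc_j$ satisfies
\begin{equation}\label{eq:direction}
|\langle f_j,v\rangle|\le\mu_j/h_j\quad\text{for all }v\in S_j,
\qquad\text{where }\mu_j:=\max_{x\in X_j}|\langle f_j,x\rangle|\ge M\beta.
\end{equation}
If $j\notin J$, any unit vector works. In case (i), take the normal of $\Hc$. In case (ii), let $B$ have the banked vectors as rows. The set $S_j$ has at most $s$ members besides $v_1,\ldots,v_j$. So the span of the top $s+1$ right singular vectors of $B$ contains a unit vector $\xi$ such that the functional on $\Fc_j$ given by $\phi(v_l)=\xi(l)$ vanishes on those members. Then $|\phi|\le1$ on $S_j$. Since $\|B\xi\|\ge\lambda_j$ and $B$ has at most $k$ rows, $|\phi|\ge h_j$ somewhere on $X_j$. Normalizing $\phi$ gives $f_j$.

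Every vector $v$ in the union of the coresets now satisfies $|\langle f_j,v\rangle|\le\mu_j/h_j$ for every $j$. For $v\in P_i$ with $i>j$, this follows from the choice of $M$. For $v\in c(P_j)$, it follows from \eqref{eq:direction} and $D_j\perp f_j$. For $v\in P_i$ with $i<j$, it follows from $X_i\perp f_j$ and the definition of $D_i$. Hadamard's inequality gives
\[
\maxdet_k\left(\cup_j c(P_j)\right)\le k^k\prod_{j=1}^k(\mu_j/h_j)^2.
\]
On the other hand, vectors $x_j\in X_j$ attaining $\mu_j$ form a triangular matrix in the basis $f_1,\ldots,f_k$, with squared determinant $\prod_j\mu_j^2$. This proves \eqref{eq:compose}.

For $s=0$, use Lemma~\ref{lem:strat}(a) for all $j$ and let $t\to1$. This gives $\alpha\ge2^{k(k-1)}k^{-2k}$.

For general $s$, take $c_0=2^{-26}$ and $k_0\ge2^{28}$. Let $N$ be the least power of two with $N\ge\max(2^{16},128s)$, so that $s+2\le N\le2^{16}(s+1)$. Suppose first that $N\le k/2^{12}$. Lemma~\ref{lem:strat}(c) applies to all $j\in[k/2,k]$, and these integers sum to at least $k^2/4$. Moreover, $(\ln N)/N\ge2^{11}(\ln k)/k$, because $(\ln x)/x$ decreases for $x\ge e$. Thus
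\[
\ln\alpha\ge\frac{k^2\ln N}{512N}-2k\ln k\ge\frac{k^2\ln N}{1024N}\ge\frac{c_0k^2\ln(s+2)}{s+1}.
\]
If $N>k/2^{12}$, then $N>2^{16}$, so $N<256s$ and $s>k/2^{20}$. The required bound is then at most $(k+2)^{k/64}$, and Theorem~\ref{thm:imor} gives it when $k_0$ is large enough.
\end{proof}

\subsection{Simulating the Game}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
A \emph{position} consists of the first $l$ rounds of a play, together with linearly independent \emph{pivots} $v_1,\ldots,v_l\in\Fc$. Let $\Gc$ be their span, and let $\Gc^\perp$ be its orthogonal complement in $\Fc$. For a live or banked vector $z$, put $\hat z=\sum_{i\le l}z(i)v_i$.

A \emph{candidate} is a pair $(p,\rho)$, where $z_p$ is live and $\rho\in\Gc^\perp$. It \emph{represents} the point $\hat z_p+\rho$. If $\rho\ne0$, it determines a \emph{successor} position, in which Chooser has picked $z_p$, Builder has replied, and $v_{l+1}=\hat z_p+\rho$. For a vector $z'=z_i+t(\ee_{l+1}-z_p)$ formed in that reply,
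\begin{equation}\label{eq:hat}
\hat z'=\hat z_i+t\rho.
\end{equation}
For a finite set $W\not\subseteq\Gc$, let $\gap_\Gc(W)$ be the least positive value of $\dist(x,\Span(\Gc\cup Y))$ over all $x\in W$ and $Y\subseteq W$.

A finite set $W\subseteq\Fc$ is a \emph{$0$-trap} for the position if $W\cup\Gc$ spans $\Fc$, $W$ contains $\hat b$ for every vector $b$ banked so far, and every other point of $W$ is represented by a candidate. For $q\ge1$, a $0$-trap $W$ is a \emph{$q$-trap} if each $v\in W\setminus\Gc$ satisfies one of the following.
\begin{enumerate}
\item[(P)] $W$ contains a $(q-1)$-trap for the successor determined by some candidate representing $v$.
\item[(N)] $W$ contains a $(q-1)$-trap $W_0$ for the same position with $\Lambda\dist(v,\Gc)<\gap_\Gc(W_0)$.
\end{enumerate}
Traps exist by Claim~\ref{claim:trap} below. Let $U$ be a $q$-trap for the initial position. The definitions are invariant under scaling all points and pivots, so $MU$ is also such a trap.

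We run $c$ while maintaining a position and a pool $W$, which is a $q'$-trap for that position. Initially $W=MU$ and $q'=q$. In each step we give $c$ the first unexamined vector $v$ of $W\cup D$ in its current order.
\begin{itemize}
\item If $v\in\Gc\cup D$, we change nothing.
\item If $v\in W\setminus\Gc$ is accepted, then $q'\ge1$, because $q'$ decreases only in this case and $c$ has size at most $q$. We replace $W$ by the trap in (P) or (N), and decrease $q'$ by one. Under (P), $v$ becomes a pivot and we move to the successor. Under (N), we call $v$ \emph{negligible}.
\item If $v\in W\setminus\Gc$ is rejected, we choose $Y\subseteq W$ such that $\Hc=\Span(\Gc\cup Y)$ is a hyperplane of $\Fc$ not containing $v$. This is possible because $W\cup\Gc$ spans $\Fc$. We set $W=Y$, and make no further updates for the rest of the run.
\end{itemize}
We stop when all of $W\cup D$ has been examined. Let $X$ be the set of examined vectors in $\Fc$. The pool only shrinks, so each vector given to $c$ precedes all later ones in the order that $c$ was then using. Hence this is exactly the run of $c$ on the input $X\cup D$.

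Suppose the third case never occurs. A negligible vector leaves the pool, since its distance from $\Gc$ is positive and smaller than $\gap_\Gc(W_0)$. So all vectors of $W\setminus\Gc$ are unexamined at all times. At the end we therefore have $W\subseteq\Gc$, which forces $\Gc=\Fc$. All $j$ pivots were accepted, and the final pool contains $\hat b$ for every banked $b$. This is (ii).

Suppose the third case occurs, with rejected vector $x$. Then $X$ contains the pivots, $Y$ and $x$, so it spans $\Fc$. Each accepted $v\in X$ either lies in $\Hc$ or is negligible. In the latter case, let $\Gc_0$ and $W_0$ be the subspace and the new pool at the time $v$ was accepted. All later pools are subsets of $W_0$. Thus $x\in W_0$, and $\Hc$ is spanned by $\Gc_0$ and a subset of $W_0$. It follows that
\[
\dist(x,\Hc)\ge\gap_{\Gc_0}(W_0)>\Lambda\dist(v,\Gc_0)\ge\Lambda\dist(v,\Hc).
\]
This is (i).
\end{proof}

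\begin{claim}\label{claim:trap}
For every position, every $q\ge0$ and every $\delta>0$, there is a $q$-trap whose points all lie within distance $\delta$ of $\Gc$.
\end{claim}

\begin{proof}
We use induction on $q$, for all positions at once. If $q=0$ or $l=j$, take the points $\hat b$ for banked $b$, together with the points $\hat z_1+\delta u$ for $u$ in an orthonormal basis of $\Gc^\perp$.

Otherwise, let $w_i$ be Builder's prices in round $l+1$, with minimum $w_-$ and maximum $w_+$. Define the \emph{weight} of a candidate $(p,\rho)$ to be $w_p\|\rho\|$. Builder has finitely many replies in this round, so there is $\theta\in(0,1)$ such that $|t|w_i<\theta w_p$ for every vector \eqref{eq:move} in every reply. By induction, choose a $(q-1)$-trap $W_0$ for the present position within distance $\delta w_-/w_+$ of $\Gc$. Put
\[
\tau=w_-\gap_\Gc(W_0)/\Lambda>0.
\]

Consider a candidate $(p,\rho)$ of weight at least $\tau$. By induction, its successor has a $(q-1)$-trap $W'$ arbitrarily close to $\Gc+\RR\rho$. By \eqref{eq:hat}, every point of $W'$, except those banked in the first $l$ rounds, has the form
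\[
\hat z_i+(t\rho+u),\qquad u\perp\Gc+\RR\rho.
\]
Here $u=0$ for the newly banked points. In the present position, this point is represented by $(i,t\rho+u)$. We call these candidates the \emph{children} of $(p,\rho)$. We choose $W'$ so close to $\Gc+\RR\rho$ that every child has weight at most $\theta w_p\|\rho\|$.

Start with one candidate representing each point of $W_0\setminus\Gc$, and recursively add the children of every candidate of weight at least $\tau$. Each candidate has finitely many children and weights decrease geometrically, so the process ends. Let $W$ consist of $W_0$ and all points represented by these candidates. It is a $0$-trap. Every weight is at most $\delta w_-$, so $W$ lies within distance $\delta$ of $\Gc$.

Each $v\in W\setminus\Gc$ is represented by one of our candidates. If that candidate has weight at least $\tau$, then $W$ contains its trap $W'$, and (P) holds. Otherwise $\dist(v,\Gc)<\tau/w_-$, and (N) holds.
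\end{proof}

\subsection{Forcing Many Large Singular Values}

Part (a) below is the recurrence behind Kahan's example. In part (c), we try to multiply a block of vectors by a Hadamard matrix. The prices ensure that each interruption by Chooser produces a comparable gain of another kind.

\begin{proof}[Proof of Lemma~\ref{lem:strat}]
For (a) and (b), all prices are $1$. For (a), keep one live vector $z$, replace it in round $l$ by $(1+t)z-t\ee_l$, and bank a copy at the end. For (b), fix a sign matrix $\Omega=(\omega_{il})$ with determinant $\Delta_j$. Starting from $z_1=\cdots=z_j=0$, replace $z_i$ in round $l$ by $z_i+t\omega_{il}(\ee_l-z_p)$, and bank copies at the end. The banked matrix is $t\Omega$ times a unit triangular matrix.

For (c), let $\eta=N^{-1/4}$ and let $\Omega=(\omega_{i\nu})$ be a Hadamard matrix of order $N$.

\emph{Setup.} In the first $2N$ rounds all prices are $1$. In each of them, Builder keeps all live vectors and adds $0+\frac12(\ee_l-z_p)$. By induction, the added vectors have norm at most $1$. They become the $2N$ \emph{current} vectors, and the zero vector is dropped. Let $Z$ be the square matrix whose rows are the first $2N$ coordinates of the current vectors. At this point $Z$ is triangular with diagonal entries $1/2$, so
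\[
|\det Z|=2^{-2N},\qquad\|Z\|\le\sqrt{2N}\le N.
\]
On the first $2N$ coordinates, every later move \eqref{eq:move} gives $z_i-tz_p$. We write $\equiv$ for equality on these coordinates.

\emph{An epoch.} Name the current vectors $a_1,\ldots,a_N,b_1,\ldots,b_N$. They stay live and unchanged during the epoch. There are also \emph{accumulators} $y_1,\ldots,y_N$, initially copies of $b_1,\ldots,b_N$, and a counter $\nu$, initially $1$. The vector $a_\nu$ has price $1$, and each accumulator has price $1/(2\eta)$. All other live vectors are \emph{frozen} and have price $2K$, where $K$ is chosen below. Builder replies as follows, keeping every vector that is not mentioned.
\begin{enumerate}
\item If Chooser picks $a_\nu$, replace each remaining accumulator $y_i$ by a vector $y_i'\equiv y_i+\eta\omega_{i\nu}a_\nu$, and increase $\nu$. This uses $|t|=\eta<2\eta$.
\item If Chooser picks $y_i$, form a frozen vector $o_i\equiv a_\nu+y_i/(4\eta)$, and drop $y_i$. This uses $|t|=1/(4\eta)<1/(2\eta)$.
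\item If Chooser picks a frozen vector $z_p$ in round $l$, bank $a_\nu+K(\ee_l-z_p)$. This uses $|t|=K<2K$.
\end{enumerate}
The epoch ends after $N/2$ picks of the second kind or $N$ picks of the first kind, whichever comes first. Builder then updates the current vectors, which changes $Z$ to $TZ$ for a matrix $T$ that we now describe.

If there were $N/2$ picks of the second kind, Builder replaces the corresponding vectors $b_i$ by $o_i$. Each $o_i$ is $b_i/(4\eta)$ plus a combination of $a_1,\ldots,a_N$ on the first $2N$ coordinates. So $T$ is triangular, and $\det T=(N^{1/4}/4)^{N/2}$.

Otherwise, there is a set $I$ of $N/2$ remaining accumulators, with $y_i\equiv b_i+\eta\sum_{\nu=1}^N\omega_{i\nu}a_\nu$. The rows of $\Omega$ are orthogonal, so the Cauchy--Binet formula gives $\sum_{|L|=N/2}(\det\Omega_{I,L})^2=N^{N/2}$. This sum has at most $2^N$ terms, so some $L$ has $|\det\Omega_{I,L}|\ge(\sqrt N/2)^{N/2}$. Builder replaces $\{a_\nu:\nu\in L\}$ by $\{y_i:i\in I\}$. Then $|\det T|=\eta^{N/2}|\det\Omega_{I,L}|\ge(N^{1/4}/2)^{N/2}$.

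In both cases, $T$ has $N/2$ rows of norm at most $\sqrt N$, and its other rows are unit vectors. Since $N\ge2^{16}$,
\begin{equation}\label{eq:epoch}
|\det T|\ge N^{N/16},\qquad\|T\|\le\|T\|_F\le N.
\end{equation}

\emph{The whole game.} Builder plans $R=\lfloor j/(2N)\rfloor-2$ epochs. Since $j\ge20N$, we have $R\ge8$ and $R\ge j/(4N)$.

If Chooser makes $s+1$ picks of the third kind, Builder banks nothing more. The banked matrix is then $A+KC$, where the rows of $C$ are the vectors $\ee_l-z_p$. Their last nonzero entries are in distinct columns, so $\rank C=s+1$. Live vectors do not depend on $K$, so $(A,C)$ belongs to a finite list that is independent of $K$. As $\sigma_{s+1}(A+KC)\ge K\sigma_{s+1}(C)-\|A\|$, one sufficiently large $K$ achieves the goal in all such plays.

Otherwise, the epochs finish within $2N+3NR/2+s<j$ rounds, and Builder banks the current vectors. At most $2N+s\le j$ vectors are banked, and $Z$ is a submatrix of the banked matrix. By \eqref{eq:epoch},
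\[
\sigma_{s+1}(Z)^{2N-s}\ge\frac{|\det Z|}{\|Z\|^s}\ge\frac{N^{RN/16}}{2^{2N}N^{(R+1)s}}\ge N^{RN/32}.
\]
The last step uses $2^{2N}\le N^{N/8}\le N^{RN/64}$ and $(R+1)s\le RN/64$. Therefore $\sigma_{s+1}(Z)\ge N^{R/64}\ge N^{j/(256N)}$.
\end{proof}

\subsection{The Lower Bound is Tight}

Although one swap can improve the Greedy solution exponentially, many swaps together cannot improve it much further. This limits the number of extra steps that can make large progress.

\begin{lemma}[Local Optimality for Several Swaps]\label{lem:swaps}
Let $V=\{v_1,\ldots,v_r\}$ be the first $r\le\rank P$ vectors chosen by Greedy. Every $T\subseteq P$ of size $r$ has $\vol(T)^2\le r^r\vol(V)^2$. If also $|T\setminus V|\le a$ for an integer $a\ge1$, then
\begin{equation}
\frac{\vol(T)^2}{\vol(V)^2}\le\big((a+1)(1+1/a)^a\big)^r\le\big(e(a+1)\big)^r.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the projection onto $\{v_1,\ldots,v_{l-1}\}^\perp$, and put $\rho_l=\|\Pi_lv_l\|$. Then $\vol(V)=\prod_l\rho_l$, and $\|\Pi_lx\|\le\rho_l$ for all $x\in P$. For $\theta\ge1$, define
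\[
Q=\sum_{l=1}^r\theta^l\rho_l^{-2}\,\Pi_l.
\]
The $l$-th smallest eigenvalue of $Q$ is at least $\theta^l\rho_l^{-2}$. List $T$ as $x_1,\ldots,x_r$, beginning with $T\cap V$ in the order of selection. Eigenvalue interlacing and Hadamard's inequality give
\[
\vol(T)^2\prod_{l=1}^r\theta^l\rho_l^{-2}\le\det\big(x_i^TQx_{i'}\big)_{i,i'}\le\prod_{i=1}^r x_i^TQx_i.
\]
For $\theta=1$, each factor on the right is at most $r$. This is the first bound.

For the second bound, note that $\Pi_lx_i=0$ whenever $i+a<l\le r$. Indeed, if $x_i\in V$ then $x_i\in\{v_1,\ldots,v_{i+a}\}$, and otherwise $i+a>r$. With $\theta=1+1/a$, we get $x_i^TQx_i\le\sum_{l=1}^{i+a}\theta^l\le(a+1)\theta^a\cdot\theta^i$. Taking the product over $i$ finishes the proof.
\end{proof}

\begin{claim}\label{claim:gain}
Let $r=\min(k,\rank P)\ge1$, and let $S\subseteq P$ have $\Phi_r(S)>0$. For $x\in P\setminus S$, put $\gamma=\Phi_r(S+x)/\Phi_r(S)-1$. Every $(k-1)$-dimensional subspace $\Hc$ satisfies
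\[
\dist(x,\Hc)^2\le2\gamma\sum_{v\in S}\dist(v,\Hc)^2.
\]
\end{claim}

\begin{proof}
We may assume $x\notin\Hc$. Let $u\perp\Hc$ be a unit vector with $\langle u,x\rangle=\dist(x,\Hc)$. Put $A=\sum_{v\in S}vv^T$ and $\Sigma=\sum_{v\in S}\dist(v,\Hc)^2$, so that $u^TAu\le\Sigma$.

If $r<k$, then $x\in\Span(S)$, and the matrix determinant lemma on this span gives $\gamma=x^TA^+x$. Hence $\langle u,x\rangle^2\le\gamma\,u^TAu\le\gamma\Sigma$.

If $r=k$, work in an eigenbasis of $A$, with eigenvalues $a_1\ge\cdots\ge a_d$. Write $E_l$ for the $l$-th elementary symmetric polynomial, and $a_{-i}$ for the list with $a_i$ removed. By Cauchy--Binet and expansion in principal minors,
\[
\Phi_k(S)=E_k(a),\qquad\Phi_k(S+x)=E_k(a)+\sum_i x(i)^2E_{k-1}(a_{-i}).
\]
Let $\tau=\sum_{l\ge k}a_l$. Every set of $k$ indices contains an index that is at least $k$. Hence
\[
E_k(a)=a_iE_{k-1}(a_{-i})+E_k(a_{-i})\le(a_i+\tau)E_{k-1}(a_{-i}).
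\]
It follows that $x^T(A+\tau I)^{-1}x\le\gamma$, and so $\langle u,x\rangle^2\le\gamma(u^TAu+\tau)$. Finally, $\Sigma$ is the trace of $A$ compressed to $\Hc^\perp$. It is therefore at least the sum $\tau$ of the $d-k+1$ smallest eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We verify the hypothesis of Lemma~\ref{lem:height}. It is trivial if $r=0$ or if the algorithm returns all of $P$. Otherwise, let $S_0\subset S_1\subset\cdots\subset S_{s+1}$ be the sets obtained by running the second loop for $s+1$ steps, so that the output is $S_s$. By Lemma~\ref{lem:swaps} with $a=s+1$,
\[
\frac{\Phi_r(S_{s+1})}{\Phi_r(S_0)}\le\binom{r+s+1}{s+1}\big(e(s+2)\big)^r\le\Gamma^{s+1},
\qquad\Gamma:=\frac{3ek}{s+1}\big(e(s+2)\big)^{k/(s+1)}.
\]
So there is $t\le s$ with $\Phi_r(S_{t+1})\le\Gamma\,\Phi_r(S_t)$. By the greedy choice, $\Phi_r(S_t+x)\le\Gamma\,\Phi_r(S_t)$ for every $x\in P\setminus S_t$. Since $S_t\subseteq S_s$ and $|S_t|\le2k$, Claim~\ref{claim:gain} gives the hypothesis with $h^2=4k\Gamma$. The stated value of $\alpha$ follows from $12e<33$. Its asymptotic form follows because $\log(s+2)/(s+1)=\Omega((\log k)/k)$ for $s\le k$.
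\end{proof}

\section{Application to Standard Determinant Maximization}\label{sec:offline}

Call $S\subseteq P$ \emph{$\lambda$-locally optimal} if $\vol(S-v+x)\le\lambda\vol(S)$ for all $v\in S$ and $x\in P\setminus S$. By Lemma~\ref{lem:swaps}, Greedy is $2^k$-locally optimal and loses at most $k^{k/2}$ in volume. The exponential swap bound is classical up to its precise form \cite{ge,dgty}, and the second bound is just Hadamard's inequality. The simulation lemma extends the corresponding lower bounds to the whole class.

\begin{theorem}\label{thm:offline}
Let $c$ be a deterministic priority algorithm of size $k$ that returns a basis whenever its input spans $\RR^k$.
\begin{enumerate}
\item If $c(P)$ is $\lambda$-locally optimal for all such $P$, then $\lambda\ge2^{k-1}$.
\item If $\maxvol_k(P)\le\lambda\vol(c(P))$ for all such $P$, then $\lambda\ge\Delta_k$.
\end{enumerate}
In particular, if a Hadamard matrix of order $k$ exists, then the best approximation factor for volume among these algorithms is exactly $k^{k/2}$, and Greedy attains it.
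\end{theorem}

\begin{proof}
Under either hypothesis, the output is always $\lambda$-locally optimal. Apply Lemma~\ref{lem:sim} with $j=q=k$, $D=\emptyset$ and $\Lambda>\max(1,\sqrt2\,k\lambda)$. For the output $S$ and any $x\in X\setminus S$, Claim~\ref{claim:gain} applies with $\gamma\le k\lambda^2$. Thus every hyperplane $\Hc$ satisfies
\[
\dist(x,\Hc)\le\sqrt2\,k\lambda\max_{v\in S}\dist(v,\Hc).
\]
This excludes case (i), so case (ii) holds with $S=\{v_1,\ldots,v_k\}$.

With the strategy of Lemma~\ref{lem:strat}(a), swapping $v_1$ for $\sum_lb(l)v_l$ multiplies the volume by $t(1+t)^{k-1}$. With the strategy of Lemma~\ref{lem:strat}(b), the input contains $k$ vectors of volume $t^k\Delta_k\vol(S)$. Letting $t\to1$ proves both statements.
\end{proof}

The offline factor stated in \cite[Section 3]{gms} is $\prod_{i=2}^k(1+\sqrt i)=k^{k/2}e^{-k/2+O(\sqrt k)}$. By Theorem~\ref{thm:offline}, neither Greedy nor any other deterministic priority algorithm of size $k$ achieves it when $k$ is a large power of two.

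\section{Conclusion}
We determined the best composable coreset factor of deterministic priority algorithms for all sizes between $k$ and $2k$, up to a constant in the exponent. In this model the factor $O(k)^{3k}$ requires a linear number of extra vectors, and $k/2$ of them suffice. We did not optimize $c_0$, and the exact threshold remains open. Our hard instances use $k$ parts and widely separated scales, so they do not conflict with the good performance of Greedy in the experiments of \cite{mior,gms}. Our adversary also relies on knowing the algorithm's choices, and we leave open whether randomized priority algorithms can do substantially better.

\end{document}
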